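# Backoff Frank-Wolfe: Distributed Optimization over Polytopes for the Bits of One Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a distributed optimizer pay for a new gradient at every iteration? Quantization shortens each gradient to about $d$ bits, but the total cost is still the dimension times the number of iterations. We show that for smooth convex problems over polytopes this product can be replaced by a sum. Over $\{x\ge 0: Ax=b\}$, with $d$ variables and $r$ equations, our *Backoff Frank-Wolfe* method reaches accuracy $\epsilon$ with $\tilde O(d+r/\epsilon)$ bits per worker **in total**, while making the usual number of linear minimizations. An accelerated variant needs $\tilde O(d+\sqrt{dr/\epsilon})$ bits and also allows upper bounds on the variables. This covers the simplex, the $\ell_1$ ball, and flow and assignment polytopes. The best general bound we know in the literature is $\tilde O(\min\{d/\sqrt\epsilon,d^2\})$. Whenever $d\ge r/\epsilon$, the entire optimization costs as much as one gradient, up to logarithmic factors. For the simplex in this regime we prove a matching lower bound against all protocols. The main tool is an encoding scheme that gradually stops listening to coordinates that have repeatedly been useless.

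## 1 Introduction

The Frank-Wolfe (FW) method handles a constraint set through linear minimization and builds its solution from few vertices (Jaggi, 2013). When the data are spread over several workers, each linear minimization depends on a gradient that no worker knows. Zhang et al. (2019) addressed this with Quantized Frank-Wolfe (QFW), which sends a few bits per coordinate in each iteration. For convex objectives, each worker sends $O(d/\epsilon^3)$ bits in the stochastic setting and $\tilde O(d/\epsilon)$ bits in the finite-sum setting. For a fixed number of workers, later compressed FW methods also have guarantees of order $d/\epsilon$ (Nazykov et al., 2024). Acceleration with rounded gradients gives $\tilde O(d/\sqrt\epsilon)$ (d'Aspremont, 2008), and cutting planes give $\tilde O(d^2)$ (Tsitsiklis and Luo, 1987; see also Ghadiri et al., 2024).

Smaller costs are known in other models or under stronger assumptions. Bellet et al. (2015) distribute the atoms instead of the samples. Acharya et al. (2019) obtain communication logarithmic in $d$ over the $\ell_1$ ball when gradients are bounded in $\ell_q$ for a fixed $q<\infty$, and they show that this fails for $q=\infty$. Dvurechensky et al. (2021) need $\tilde O(\sqrt{d/\epsilon})$ directional derivatives for unconstrained problems with a solution of small $\ell_1$ norm. Their bound uses the Euclidean smoothness constant, which can be of order $d$ for dense features. On the Euclidean ball in high dimension, the product $d/\sqrt\epsilon$ is necessary for deterministic methods that query function values (Wu et al., 2026).

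We study
$$
\min_{x\in\mathcal K} f(x):=\frac1M\sum_{m=1}^M f_m(x),\qquad \mathcal K=\{x\in\mathbb R^d: x\ge0,\ Ax=b\}, \tag{1}
$$
where $A\in\mathbb R^{r\times d}$, $1\le r\le d$, and only worker $m$ has access to $f_m$. In the *stochastic* setting, the worker obtains unbiased estimates of $\nabla f_m$. In the *finite-sum* setting, $f_m$ is an average of local losses and the worker computes $\nabla f_m$ exactly. The functions $f_m$ may be unrelated to each other. We write $x^*$ for a minimizer.

The workers exchange messages with a master. All parties know $\mathcal K$ and share random coins. We count all transmitted bits, with a broadcast counted once as in Zhang et al. (2019). Computation on public information is free.

The simplex has $r=1$, and so does the $\ell_1$ ball after writing $x=x^+-x^-$. For the path polytope of an acyclic graph, $d$ counts edges and $r$ counts nodes. For $k\times k$ doubly stochastic matrices, $d=k^2$ and $r=2k$.

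**Our contributions:** One linear minimization over the simplex can require $\Omega(d)$ bits. We show that those arising in a single run of FW cannot all be so expensive. By convexity, the same point $x^*$ is a good answer to every one of them, and this lets an expensive step pay for later steps. We obtain:

1. an FW method whose total communication is additive in the dimension and the number of steps (Theorem 1);
2. an accelerated method that saves a factor $\min\{\sqrt{d/r},1/\sqrt\epsilon\}$ over accelerated gradient methods, up to logarithms (Theorem 2);
3. the communication complexity of smooth convex optimization over the simplex for $d\ge1/\epsilon$, including its dependence on $M$, up to logarithms (Theorems 1 and 3).

**Table 1.** Total bits per worker for smooth convex problems. Only the dependence on $d,r,\epsilon$ is shown.

| Method | Setting | Constraint set | Total bits |
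|---|---|---|---|
| QFW | stochastic | any | $O(d/\epsilon^3)$ |
| QFW | finite-sum | any | $\tilde O(d/\epsilon)$ |
| Acceleration or cutting planes | finite-sum | any | $\tilde O(\min\{d/\sqrt\epsilon,d^2\})$ |
| Theorem 1 | both | (1) | $\tilde O(d+r/\epsilon)$ |
| Theorem 2 | finite-sum | (1), with upper bounds | $\tilde O(d+\sqrt{dr/\epsilon})$ |
| Theorem 3 (any protocol) | both | simplex | $\Omega(d)$ |

## 2 Gradient Quantization Schemes

All our messages are rounded linear measurements. Let $u\in\mathbb R^N$ be a sum of vectors held by the workers. A *probe* with tolerance $\nu$ takes a public vector $a$ and reveals $\langle a,u\rangle$ up to error $\nu\|a\|_1$. Each participating worker sends one rounded number, and the master broadcasts the sum.

The *Backoff Encoding Scheme* uses probes to find a nearly negative coordinate of $u$. It runs in sessions. A session has parameters $N,T$, $0<s\le U$ and $\delta\in(0,1)$. It keeps public *levels* $\ell_1,\dots,\ell_N$, initially zero, and has the cap
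$$
\Lambda=\left\lceil\log_2\frac{(N+T)NU}{s\delta}\right\rceil .
$$
The caller may perform at most $T$ adaptively chosen operations of two kinds. **Reset**$(i)$ sets $\ell_i=0$. **Search**$(u)$, for $u\in[-U,U]^N$, does the following.

1. Draw public independent variables $\xi\sim\mathrm{Unif}[0,s]$ and $E_1,\dots,E_N\sim\mathrm{Exp}(1)$. Let $w_i=u_i-\xi$ and $z_i=2^{-\ell_i}w_i/E_i$.
2. Read the coordinates in decreasing order of $|z_i|$, up to the first index $I$ with $w_I<0$. If there is none, return STOP.
3. Raise by one the level of every coordinate read before $I$, and set $\ell_I=0$.
4. If a level exceeds $\Lambda$, return STOP. Otherwise return $I$.

STOP ends the session. A returned index always satisfies $u_I<s$.

**Lemma 1.** *(a) A session reads at most $(N+T)(\Lambda+2)$ coordinates in total.*

*(b) Let $p\in[0,1]^N$ be a comparator, which the parties need not know. It may depend on the past, but $p_i$ may change only when the caller performs Reset$(i)$. Consider the event that the session returns STOP although $\langle u,p\rangle\le-s$ held in every search, including the last. This event has probability at most $\delta$.*

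Thus $T$ searches that share a comparator cost about $N+T$ readings, rather than $NT$. For (b), observe that in expectation a search moves the vector $(2^{\ell_i})_i$ by at most a positive multiple of $u$, plus a small reset term. Its inner product with $p$ therefore barely grows, which keeps the levels logarithmic.

Nobody knows the order in Step 2, but its beginning can be recovered cheaply.

**Lemma 2.** *Let $\lambda_0=\ln(2NTU/(s\delta))$. With probability at least $1-\delta$, a session can be executed exactly using $O((N+T)\lambda_0^3)$ probes of tolerance $se^{-O(\lambda_0)}$. Each search takes $O(\lambda_0)$ rounds.*

Random scaling followed by a heavy-hitter sketch is a standard sampling technique (Andoni et al., 2011; Jayaram and Woodruff, 2018). Doubling coordinate weights is reminiscent of the linear programming algorithms of Clarkson (1995) and Chubanov (2015). The new point is the amortization across a changing sequence of gradients in Lemma 1.

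To handle the equations in (1), we search reduced costs for a short sequence of dual vectors. Let $A_i$ be the $i$th column of $A$. Let $H\ge1$ bound the absolute entries of $A$ and of the inverses of its nonsingular square submatrices. For the totally unimodular examples above, $H=1$. The dual vectors are chosen by a weighted form of the classical center-of-gravity method.

Fix $Y=[-R,R]^r$ and $\theta,\tau>0$. The *dual loop* starts with $\varphi\equiv0$ and repeats two steps while $\min_Y\varphi\le\tau$:

- Let $y$ be the barycenter of the measure with density $e^{-\varphi/\theta}$ on $\{y'\in Y:\varphi(y')\le2\tau\}$.
- Add to $\varphi$ a *cut at $y$*. This is a nonnegative convex function on $\mathbb R^r$ that is $rH$-Lipschitz in $\ell_\infty$ and has value at least $\theta$ at $y$.

**Lemma 3.** *Each point $y$ chosen by the dual loop satisfies $y\in Y$ and $\varphi(y)\le2\tau$ when it is chosen. The loop adds at most $1+16\tau/\theta+8r\ln(1+16r^2HR/\tau)$ cuts.*

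## 3 Stochastic Optimization

**Assumption 1.** $\mathcal K$ is nonempty and $\|x\|_1\le1$ on $\mathcal K$. For a bounded polytope this is a choice of scale.

**Assumption 2.** $f$ is convex and differentiable, and has curvature at most $C$. That is, for $x,v\in\mathcal K$ and $\eta\in[0,1]$,
$$f(x+\eta(v-x))\le f(x)+\eta\langle\nabla f(x),v-x\rangle+C\eta^2/2.$$

**Assumption 3.** At every $x\in\mathcal K$, worker $m$ can draw independent unbiased estimates of $\nabla f_m(x)$ whose $\ell_\infty$ norm is at most $G$.

Euclidean smoothness $L_2$ and Euclidean diameter $D$ give $C\le L_2D^2$, but $C$ can be much smaller. For the average logistic loss over the unit $\ell_1$ ball with features in $[-1,1]$, both $C$ and $G$ are absolute constants.

Let $\delta\in(0,1)$ be the permitted failure probability, and put
$$\lambda=\ln\big(dHM(2+(G+C)/\epsilon)/\delta\big).$$
The notation $\tilde O$ hides a fixed power of $\lambda$.

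Algorithm 1 runs in phases, each of which halves a bound $\Gamma$ on the error. Halving such a bound and accepting any sufficiently good vertex are ideas from lazy FW (Braun et al., 2017). In each step the parties decode a surrogate gradient $\hat g$, constant outside $\tilde O(r)$ coordinates, and pass it to the linear minimization oracle. Put $B_0=b$ and $B_i=-A_i$ for $i\in[d]$.

**Algorithm 1: Stochastic Backoff Frank-Wolfe**

Start at any $x\in\mathcal K$. For $\Gamma=2G,G,G/2,\dots$, as long as $\Gamma>\epsilon$, run a phase. Set $s=\Gamma/32$ and $\eta=\min\{1,\Gamma/(8C)\}$. Open a session on the coordinates $0,\dots,d$, and repeat the following $\lceil8/\eta\rceil$ times, or until STOP.

1. Publicly draw $\Theta(\lambda G^2/s^2)$ workers, independently and uniformly. For each draw, that worker computes a stochastic gradient at $x$. Let $g$ be their average. It is not transmitted.
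2. Set $\hat g=(G,\dots,G)$. Run the dual loop with $R=2rHG$ and $\theta=\tau=s$. At its point $y$:
   - let $u_0=\langle b,y\rangle-\langle g,x\rangle+12s$, and $u_i=g_i-\langle A_i,y\rangle$ for $i\in[d]$;
   - let $I=\text{Search}(u)$, and add the cut $y'\mapsto\max\{0,\,s-\langle B_I,y'-y\rangle\}$;
   - if $I\ne0$, set $\hat g_I\leftarrow\min\{\hat g_I,\langle A_I,y\rangle-s\}$.
3. Take $v\in\arg\min_{v\in\mathcal K}\langle\hat g,v\rangle$ and set $x\leftarrow x+\eta(v-x)$.

Output $x$.

**Theorem 1 (Additive communication).** *Under Assumptions 1–3, let $0<\epsilon\le\min\{C,G\}$. With probability at least $1-\delta$, Algorithm 1 outputs $x\in\mathcal K$ with $f(x)-f(x^*)\le\epsilon$. It uses $O(C/\epsilon+\lambda)$ linear minimizations, $\tilde O(CG^2/\epsilon^3)$ stochastic gradients and $\tilde O(rC/\epsilon)$ rounds. The total number of bits sent by all parties is*
$$
\tilde O\left(\min\Big\{M,\frac{G^2}{\epsilon^2}\Big\}\Big(d+\frac{rC}{\epsilon}\Big)\right).
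$$

The number of stochastic gradients has the same order $\epsilon^{-3}$ as in QFW. Over the $\ell_1$ ball, the bits per worker fall from $O(d/\epsilon^3)$ to $\tilde O(d+1/\epsilon)$. A vertex of $\mathcal K$ has at most $r$ nonzero entries, so the bound says that we pay for one gradient and then about one vertex per step. If broadcasts are charged per recipient, the bound holds with $M$ in place of the minimum.

## 4 Finite-Sum Optimization

Theorem 1 also applies to exact local gradients. In that case we can accelerate, and we can allow polytopes with dense vertices, such as capacitated flow polytopes. In this section
$$
\mathcal K=\{x: Ax=b,\ 0\le x\le\bar x\},\qquad \bar x\in(0,1]^d .
$$
The upper bounds do not count towards $r$. Under Assumption 1, the set in (1) is the case $\bar x=(1,\dots,1)$.

**Assumption 4.** $f$ is convex and $L$-smooth in $\ell_1$ on $\mathcal K$:
$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac L2\|x'-x\|_1^2.$$
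Worker $m$ can compute $\nabla f_m$, and $\|\nabla f_m\|_\infty\le G$ on $\mathcal K$.

Euclidean $L$-smoothness implies this smoothness condition. In this section $\lambda$ is defined with $L$ in place of $C$.

We use the contracting proximal scheme of Doikov and Nesterov (2020). Let $D(x,v)$ be the Bregman divergence of the shifted entropy $\sum_i(x_i+\frac1d)\ln(x_i+\frac1d)$.

**Algorithm 2: Accelerated Backoff Method**

The input is $\kappa\in[1,L/\epsilon]$ and $x_0=v_0\in\mathcal K$. Set
$$a_k=\frac{\kappa k}{2L},\qquad W_k=\sum_{j\le k}a_j,\qquad Q=\left\lceil\sqrt{\frac{8L(1+\ln(d+1))}{\kappa\epsilon}}\right\rceil,\qquad \zeta=(3dQ)^{-2}.$$
For $k=1,\dots,Q$:

1. Let $F_k(v)=W_k\,f\big((W_{k-1}x_{k-1}+a_kv)/W_k\big)+D(v,v_{k-1})$.
2. Find $v_k\in\mathcal K$ with $F_k(v_k)\le\min_{\mathcal K}F_k+\zeta$, using the backoff solver of Appendix E.
3. Set $x_k=(W_{k-1}x_{k-1}+a_kv_k)/W_k$.

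Output $x_Q$.

The work lies in Step 2. We solve it with $\tilde O(d+r\kappa)$ probes, so a condition number as large as $d/r$ costs no more than a constant one. Each inner step uses the dual loop to select $\tilde O(r+d/\kappa)$ coordinates, and then solves a public separable convex program on them. This program replaces the linear minimization of Algorithm 1.

**Theorem 2 (Acceleration).** *Under Assumptions 1 and 4, let $0<\epsilon\le\min\{L,G\}$. With probability at least $1-\delta$, Algorithm 2 outputs $x_Q\in\mathcal K$ with $f(x_Q)-f(x^*)\le\epsilon$. Each worker computes $\tilde O(\sqrt{\kappa L/\epsilon})$ local gradients and exchanges $\tilde O\big((d+r\kappa)\sqrt{L/(\kappa\epsilon)}\big)$ bits. For $\kappa=\min\{d/r,L/\epsilon\}$, the total number of bits is*
$$
\tilde O\left(M\Big(d+\sqrt{\frac{drL}{\epsilon}}\Big)\right).
$$

For example, over the $\ell_1$ ball at accuracy $\epsilon=L/d$, the earlier bounds in Table 1 are at best $\tilde O(d^{3/2})$ bits per worker. Ours is $\tilde O(d)$.

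## 5 Communication Lower Bound

The next bound allows unlimited local computation, any number of rounds, and messages visible to everyone. Its instance is the hide-and-seek problem of Shamir (2014), and closely related bounds are due to Braverman et al. (2016) and Acharya et al. (2019). We include a short proof for our model.

**Theorem 3 (Lower bound).** *There are absolute constants $c,d_0>0$ such that the following holds. Let $\mathcal K$ be the simplex, $d\ge d_0$, $M\ge2$ and $\epsilon\le G/16$. Suppose a protocol lets the master output an $\epsilon$-minimizer with probability at least $0.9$ whenever the $f_m$ are linear with $\|\nabla f_m\|_\infty\le G$. Then its worst-case number of bits is at least*
$$c\,d\,\min\{M/\ln d,\ G^2/\epsilon^2\}.$$

Together with Theorem 1, this shows that for $d\ge C/\epsilon$ the communication complexity of smooth convex optimization over the simplex is
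$$\tilde\Theta\big(d\min\{M,G^2/\epsilon^2\}\big).$$
In this regime, linear objectives are already the hardest, up to logarithmic factors.

## 6 Conclusion

Over polytopes with few equations, the dimension has to be paid for essentially once. The rest of the communication depends on the number of equations and on the accuracy. On the high-dimensional simplex the resulting bound is optimal up to logarithms.

We have not proved that the term $\sqrt{drL/\epsilon}$ is optimal at higher accuracy. We have also not optimized the public computation, which includes $r$-dimensional barycenters. Convexity supplies the common comparator, so the argument does not cover the non-convex results of Zhang et al. (2019).

## Appendix A. Proof of Lemma 1

**(a)** Levels never exceed $\Lambda+1$. Each operation resets at most one level, and that level is at most $\Lambda$. Hence there are at most $N(\Lambda+1)+T\Lambda$ increments. Every reading causes an increment, except for at most $T$ readings of an index $I$ and at most $N$ readings in a final search with no negative coordinate. The claim follows.

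**(b)** Let $\beta=s/(NU)\le1$ and $q=p+\beta\mathbf 1\in[\beta,2]^N$. Define
$$\Psi=\sum_i q_i2^{\ell_i}.$$

Consider a search with $\langle u,p\rangle\le-s$, and condition on the past, $u$ and $\xi$. Then
$$\langle w,q\rangle\le\langle u,q\rangle\le-s+\beta NU=0.$$
Almost surely $w$ has no zero entry. Since $q>0$, it has a negative entry, so Step 2 does not return STOP.

The times $1/|z_i|$ are independent exponentials with rates $\rho_i=2^{-\ell_i}|w_i|$, and coordinates are read in increasing order of these times. Let $Z=\sum_{i:w_i<0}\rho_i>0$.

- A positive coordinate is read with probability $\rho_i/(\rho_i+Z)\le\rho_i/Z$. In that case $2^{\ell_i}$ increases by $2^{\ell_i}$.
- A negative coordinate is selected with probability $\rho_i/Z$. In that case $2^{\ell_i}$ changes by $1-2^{\ell_i}$.

The expected change of $\Psi$ is therefore at most
$$
\sum_{w_i>0}\frac{q_iw_i}{Z}-\sum_{w_i<0}\frac{q_i|w_i|}{Z}+\sum_{w_i<0}\frac{q_i\rho_i}{Z}\le\frac{\langle w,q\rangle}{Z}+2\le2 .
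$$
Reset$(i)$, together with any change of $p_i$, replaces a nonnegative term of $\Psi$ by a term that is at most 2.

Freeze the process when the session ends, or just before the first search with $\langle u,p\rangle>-s$. If $t$ counts the operations performed, then $\Psi+2(T-t)$ is a nonnegative supermartingale with initial value at most $2(N+T)$. A level above $\Lambda$ forces $\Psi\ge\beta2^{\Lambda+1}\ge2(N+T)/\delta$. By the maximal inequality for nonnegative supermartingales, this has probability at most $\delta$. ∎

## Appendix B. Proof of Lemma 2

We use the CountSketch guarantee (Charikar et al., 2004). Given $K$ and $\delta'$, there are $O(K\log(N/\delta'))$ random linear forms with coefficients in $\{0,\pm1\}$ that have the following property. For each fixed $z$, they yield an estimate $\hat z$ satisfying
$$\|\hat z-z\|_\infty\le\|z_{\mathrm{tail}(K)}\|_2/\sqrt K$$
with probability at least $1-\delta'$. Here $z_{\mathrm{tail}(K)}$ omits the $K$ entries of largest magnitude. Each $\hat z_i$ is a median of signed values of the forms, so an error of $e$ in each value changes it by at most $e$.

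Fix a search, condition on the past and $u$, and let $\delta'=\delta/(7NT)$.

**Precision.** Except with probability $5\delta'$, the following hold for all $i\ne j$:
$$
|w_i|\ge\frac{s\delta'}N,\qquad \frac{\delta'}N\le E_i\le\ln\frac N{\delta'},\qquad \Big|\ln\Big|\frac{z_i}{z_j}\Big|\Big|\ge\frac{\delta'}{N^2}.
$$
These are union bounds. The last uses that $\ln(E_i/E_j)$ has density at most $1/4$.

On this event, all $|z_i|$ and all gaps between them are at least $se^{-O(\lambda_0)}$. Also, a form in $z$ with coefficients in $\{0,\pm1\}$ is a public affine function of $u$ with coefficients at most $e^{O(\lambda_0)}$. So a single probe of tolerance $se^{-O(\lambda_0)}$ evaluates it with error less than one eighth of every magnitude and every gap.

**The tail is light.** Let $z_{(k)}$ be the $k$th largest entry in magnitude. Put
$$t_k=1/|z_{(k)}|,\qquad V=\sum_{j>k}(z_{(j)}/z_{(k)})^2.$$
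Fix $w$ and use the exponential times of Appendix A. Given the first $k$ times and their indices, the remaining times equal $t_k$ plus independent exponentials of rates $\rho_i$. The terms of $V$ are then independent and lie in $[0,1]$. The term of index $i$ has mean at most
$$\rho_i\int_0^\infty\Big(\frac{t_k}{t_k+a}\Big)^2da=\rho_it_k .$$

Multiply each of the first $k$ spacings between consecutive times by the total rate still active during it. This gives $k$ independent $\mathrm{Exp}(1)$ variables. Their sum $X_k$ is at least $t_k$ times the total rate of the remaining indices. Since $(3/2)^a\le1+a/2$ on $[0,1]$,
$$\mathbb E\,(3/2)^V\le\mathbb E\,e^{X_k/2}=2^k .$$
By Markov's inequality, $V\le V_0:=2\lceil k+\log_2(1/\delta')\rceil$ except with probability $\delta'$.

**Recovering the first $k$ coordinates.** Apply CountSketch with $K=64V_0$. Including probe errors, we get $\|\hat z-z\|_\infty\le|z_{(k)}|/4$.

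Each of the first $k$ coordinates then has $|\hat z_i|\ge\frac34|z_{(k)}|$. Any coordinate with this property has $|z_i|\ge\frac12|z_{(k)}|$, so there are at most $k+4V_0$ of them. Probe individually the $\min\{N,k+4V_0\}$ coordinates with the largest $|\hat z_i|$. This determines the first $k$ coordinates, their order and their signs. The cost is $O((k+\lambda_0)\lambda_0)$ probes in two rounds.

Try $k=1,2,4,\dots$, capped at $N$, until a negative sign appears among the first $k$ coordinates or $k=N$. There are at most $1+\lceil\log_2N\rceil\le N$ trials, so the search fails with probability at most $5\delta'+2N\delta'\le\delta/T$.

A search that reads $k^*$ coordinates uses $O(k^*\lambda_0+\lambda_0^3)$ probes. Lemma 1(a) and a union bound over the searches complete the proof. We abort a session that exceeds this budget, so the cost bound always holds. ∎

## Appendix C. Proof of Lemma 3 and a Bound on Multipliers

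**Proof of Lemma 3.** The barycenter lies in the convex set supporting the measure, which gives the first claim.

Let $\mu_j$ be the total mass after $j$ cuts, divided by the volume of $Y$, so that $\mu_0=1$. A halfspace containing the barycenter of a log-concave density carries at least a $1/e$ fraction of its mass (Grünbaum's inequality; Lovász and Vempala, 2007). By convexity, a cut at $y$ is at least $\theta$ on some halfspace containing $y$. Therefore
$$\mu_{j+1}\le\big(1-e^{-1}(1-e^{-1})\big)\mu_j\le e^{-1/4}\mu_j .$$

Suppose that after $j$ cuts some $y_0\in Y$ has $\varphi(y_0)\le\tau$. Put $P=2rHR/\tau$. Since $\varphi$ is $jrH$-Lipschitz, we have $\varphi\le2\tau$ on $y_0+(Y-y_0)/(1+jP)$. Hence $\mu_j\ge e^{-2\tau/\theta}(1+jP)^{-r}$. In particular, the next barycenter is well defined. The two bounds on $\mu_j$ give
$$
j\le\frac{8\tau}\theta+4r\ln(1+jP)\le\frac{8\tau}\theta+4r\ln(1+8rP)+\frac j2,
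$$
where we used $1+jP\le(1+8rP)(1+j/(8r))$. Rearranging proves the lemma. ∎

The following standard fact shows that a bounded box of dual vectors is enough.

**Lemma 4.** *Let $c_i$ be convex and $U_0$-Lipschitz on a closed interval $J_i$, for $i\in[d]$. Suppose that $\min\{\sum_ic_i(z_i):z_i\in J_i,\ Az=b'\}$ is attained. Then for some $y$ with $\|y\|_\infty\le rHU_0$, this minimum equals*
$$\min_{z_i\in J_i}\ \sum_ic_i(z_i)+\langle y,Az-b'\rangle .$$

**Proof.** Extend each $c_i$ to a convex $U_0$-Lipschitz function on $\mathbb R$, and let $z^*$ be optimal. The constraints are polyhedral, so Lagrange multipliers exist. They form the polyhedron
$$\{y:\ -\langle A_i,y\rangle\in\partial c_i(z_i^*)+N_{J_i}(z_i^*)\text{ for all }i\},$$
where $N_{J_i}$ denotes the normal cone. Each set on the right is an interval whose finite endpoints lie in $[-U_0,U_0]$.

A minimal face of this polyhedron is therefore an affine space defined by equations $\langle A_i,y\rangle=e_i$ with $|e_i|\le U_0$. Solve a maximal independent subsystem using a nonsingular square submatrix of $A$, and set the other coordinates of $y$ to zero. Then $\|y\|_\infty\le rHU_0$. ∎

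## Appendix D. Proof of Theorem 1

**Parameters.** Assumption 1 gives $\|b\|_\infty\le H$, so $\|B_i\|_1\le rH$ for all $i$. The functions added in Step 2 are therefore valid cuts. By Lemma 3, one FW step makes $O(r\lambda)$ searches.

Each session can thus use $N=d+1$, $T=O(r\lambda/\eta)$ and $U=rHR+3G$. Its failure parameter is $\delta$ divided by three times the number of phases. There are $O(\lambda)$ phases, and $\lambda_0=O(\lambda)$. The total number of FW steps is at most
$$\sum_\Gamma(9+64C/\Gamma)=O(\lambda+C/\epsilon).$$

By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$ all batches satisfy
$$\|g-\nabla f(x)\|_\infty\le s. \tag{2}$$
By Lemma 2, with probability at least $1-\delta/3$ all sessions are executed exactly. We work on these two events.

**A completed step makes progress.** When Search returns $I\neq0$, we have $g_I<\langle A_I,y\rangle+s$. Hence $g_i\le\hat g_i+2s$ for all $i$. Since $s\le G/16$, it also follows that $\|\hat g\|_\infty\le2G$.

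Apply Lemma 4 to the linear program in Step 3, and change the sign of the multiplier. This gives $y^*\in Y$ with
$$A^\top y^*\le\hat g,\qquad\langle b,y^*\rangle=\langle\hat g,v\rangle .$$

The dual loop has ended, so $\varphi(y^*)>0$. Thus some cut, made at a point $y$ with index $I$, satisfies $\langle B_I,y^*-y\rangle<s$. If $I\ne0$, this gives $\langle A_I,y^*\rangle>\langle A_I,y\rangle-s\ge\hat g_I$, a contradiction. So $I=0$. Since $u_0<s$ in that search,
$$\langle\hat g,v\rangle=\langle b,y^*\rangle<\langle b,y\rangle+s<\langle g,x\rangle-10s .$$

As $v\ge0$ and $\|v\|_1\le1$, we obtain $\langle g,v-x\rangle\le-8s$. By (2), $\langle\nabla f(x),v-x\rangle\le-6s\le-\Gamma/8$. By Assumption 2, the step lowers $f$ by at least
$$\eta\Gamma/8-C\eta^2/2\ge\eta\Gamma/16.$$

**A phase halves the error.** Suppose the phase starts with $f(x)-f(x^*)\le\Gamma$. For the first phase this follows from convexity and $\|\nabla f\|_\infty\le G$. If all steps are completed, then $f$ falls by at least $\Gamma/2$.

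Otherwise the session returned STOP. Use the fixed comparator $p=(1,x^*)$. Whenever $f(x)-f(x^*)>\Gamma/2=16s$, convexity, (2) and $Ax^*=b$ give, for every $y$,
$$\langle u,p\rangle=\langle g,x^*-x\rangle+12s\le-16s+2s+12s\le-s.$$
Outside the event of Lemma 1(b), STOP therefore implies that the error was at most $\Gamma/2$ at some time in the phase. It remains so because $f$ only decreases. The events of Lemma 1(b) have total probability at most $\delta/3$ over all phases. The last phase has $\Gamma/2\le\epsilon$, which proves the accuracy claim.

**Cost.** Summing Lemma 2 over the phases gives $\tilde O(d+rC/\epsilon)$ probes and $\tilde O(rC/\epsilon)$ rounds. The vector $u$ is a public affine function of $g$. A probe therefore needs $O(\lambda)$ bits from each sampled worker and from the master. At most $\tilde O(\min\{M,G^2/\epsilon^2\})$ distinct workers are sampled in a step. Finally, the number of stochastic gradients is
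$$\sum_\Gamma O\big((1+C/\Gamma)\lambda G^2/\Gamma^2\big)=\tilde O(CG^2/\epsilon^3).\qquad∎$$

## Appendix E. Proof of Theorem 2

Write $D(x,v)=\sum_i\omega_i(x_i)$, where
$$\omega_i(t)=(t+1/d)\ln\frac{t+1/d}{v_i+1/d}-(t-v_i).$$
On $[0,1]$ we have $|\omega_i'|\le\ln(d+1)$ and $0<\omega_i''\le d$. For $x,v,v'\in\mathcal K$,
$$
\tfrac14\|x-v\|_1^2\le D(x,v)\le2\ln(d+1)+1,\qquad |D(x,v)-D(x,v')|\le d\|v-v'\|_1 . \tag{3}
$$
The lower bound follows from the Cauchy–Schwarz inequality $\sum_i\Delta_i^2/(x_i+1/d)\ge\|\Delta\|_1^2/2$, valid throughout $\mathcal K$. The upper bound uses $\sum_i(x_i+1/d)\le2$. The last bound follows from $\partial D/\partial v_i=-(x_i-v_i)/(v_i+1/d)$.

### E.1 The backoff solver

**Lemma 5.** *Let $F=h+D(\cdot,v)$, where $v\in\mathcal K$ is public and $h$ is convex and $\kappa$-smooth in $\ell_1$ on $\mathcal K$, with $\kappa\ge1$. Suppose $\nabla h$ is an average of vectors that the workers can compute, each of $\ell_\infty$ norm at most $G_h$. Suppose also that $G_h,\kappa,1/\zeta,1/\delta_1\le e^{O(\lambda)}$. Then, with probability at least $1-\delta_1$, a $\zeta$-minimizer of $F$ on $\mathcal K$ can be found with $\tilde O(\kappa)$ gradients and $\tilde O(d+r\kappa)$ bits per worker.*

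**Proof.** Let $x^\circ$ minimize $F$. Every feasible point has error at most $2(G_h+\ln(d+1))$. So it suffices to describe a phase that reduces an error bound $\Gamma>\zeta$ to $\Gamma/2$, and to run $O(\lambda)$ phases. Set
$$
\gamma=\frac{\sqrt\Gamma}{16},\qquad \alpha=\frac{\sqrt\Gamma}{25d},\qquad \theta=\frac{d\alpha^2}2=\frac{\Gamma}{1250d},\qquad \tau=\frac{\gamma^2}{4\kappa}=\frac{\Gamma}{1024\kappa}.
$$
Also set $s=\theta/2$, $\nu=\min\{\theta/2,\gamma/4\}$, $U_0=G_h+\nu+\ln(d+1)+\gamma$ and $R=rHU_0$.

Open a session on the $2d$ coordinates $(i,\sigma)\in[d]\times\{+,-\}$, with $U=3\theta+U_0+rHR$. Perform $\lceil512\kappa\rceil$ steps of the following kind, ending the phase early on STOP.

**One step.** At the current point $x\in\mathcal K$, let $g=\nabla h(x)$ and $J_i=[-x_i,\bar x_i-x_i]\subseteq[-1,1]$. Let $a_{i,\sigma}$ be the point of $J_i$ nearest to $\sigma\alpha$. For $a\in J_i$ define
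$$c_i(a)=g_ia+\omega_i(x_i+a)-\omega_i(x_i)+\gamma|a|.$$

Start with $S=\emptyset$ and run the dual loop with parameters $R,\theta,\tau$. At its point $y$, call Search on
$$
u_{i,\sigma}=3\theta+\mathbf 1\{i\notin S\}\Big(a_{i,\sigma}\big(\nabla_iF(x)+\langle A_i,y\rangle\big)+\gamma|a_{i,\sigma}|\Big).
$$
This is a public affine function of $g$. A returned pair $(i,\sigma)$ has $u_{i,\sigma}<\theta/2$, so $i\notin S$.

Add $i$ to $S$ and probe $g_i$ to accuracy $\nu$. Let $\hat c_i$ be $c_i$ with the probed value in place of $g_i$, and add the cut
$$\varphi_i(y')=\max_{a\in J_i}\big(-\hat c_i(a)-a\langle A_i,y'\rangle\big).$$
This function is convex, nonnegative and $rH$-Lipschitz. Taking $a=a_{i,\sigma}$ and using $\omega_i''\le d$, we get
$$\varphi_i(y)\ge3\theta-u_{i,\sigma}-d\alpha^2/2-\nu\ge\theta .$$
So it is a valid cut.

When the loop ends, let $\Delta$ solve the public program
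$$
\min\Big\{\sum_{i\in S}\hat c_i(\Delta_i):\ A\Delta=0,\ \ \Delta_i\in J_i\ (i\in S),\ \ \Delta_i=0\ (i\notin S)\Big\}. \tag{4}
$$
Move to $x+t\Delta\in\mathcal K$, where $t=\min\{1,\gamma/(\kappa\|\Delta\|_1)\}$. Then reset $(i,+)$ and $(i,-)$ for every $i\in S$.

**A completed step makes progress.** The functions $\hat c_i$ are $U_0$-Lipschitz. By Lemma 4, the value of (4) is $-\varphi(y^*)$ for some $y^*\in Y$, so it is less than $-\tau$. Smoothness of $h$, convexity of $\hat c_i$ and $\hat c_i(0)=0$ give
$$
\begin{aligned}
F(x+t\Delta)-F(x)&\le\sum_{i\in S}\hat c_i(t\Delta_i)+(\nu-\gamma)t\|\Delta\|_1+\frac\kappa2t^2\|\Delta\|_1^2\\
&\le-t\tau-\frac\gamma4t\|\Delta\|_1\le-\tau .
\end{aligned}
$$
The last inequality holds because either $t=1$ or $t\|\Delta\|_1=\gamma/\kappa$. If all steps are completed, $F$ therefore falls by at least $\Gamma/2$.

**The comparator.** Let $\Delta^*=x^\circ-x$. Since the error is at most $\Gamma$, optimality of $x^\circ$ and (3) give $\|\Delta^*\|_1\le2\sqrt\Gamma$.

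Define $\tilde p_{i,\sigma}=\Delta^*_i/a_{i,\sigma}$ if $\Delta_i^*$ is nonzero with sign $\sigma$, and $\tilde p_{i,\sigma}=0$ otherwise. As $\Delta_i^*\in J_i$, this is well defined and $0\le\tilde p_{i,\sigma}\le\max\{1,|\Delta_i^*|/\alpha\}$. Hence
$$\|\tilde p\|_1\le d+2\sqrt\Gamma/\alpha=51d.$$
Take $p=\tilde p/(51d)$. Within a phase, $p_{i,\sigma}$ changes only when $x_i$ changes, and we reset that coordinate when it does. So $p$ is a comparator in the sense of Lemma 1(b).

Suppose that $F(x)-F(x^\circ)>\Gamma/2$, and consider a search at $y$. Convexity of $h$ and $A\Delta^*=0$ give
$$
\sum_{i=1}^d\big(c_i(\Delta_i^*)+\Delta_i^*\langle A_i,y\rangle\big)\le F(x^\circ)-F(x)+\gamma\|\Delta^*\|_1\le-\frac{3\Gamma}8 .
$$
By Lemma 3 and $\|\Delta^*\|_1\le2$, the terms with $i\in S$ sum to at least
$$-\varphi(y)-\nu\|\Delta^*\|_1\ge-2\tau-2\nu\ge-\Gamma/8.$$
The other terms therefore sum to at most $-\Gamma/4$. By convexity of $\omega_i$, each of them is at least $\Delta_i^*(\nabla_iF(x)+\langle A_i,y\rangle)+\gamma|\Delta_i^*|$. It follows that
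$$\langle u,\tilde p\rangle\le3\theta\cdot51d-\Gamma/4\le-\Gamma/8,$$
and so $\langle u,p\rangle\le-\Gamma/(408d)\le-s$.

Outside the event of Lemma 1(b), STOP thus implies that the error has reached $\Gamma/2$. It stays at most $\Gamma/2$ because $F$ only decreases.

**Cost.** By Lemma 3, a step makes $O(d/\kappa+r\lambda)$ searches and resets. A session therefore needs $T=O(d+r\kappa\lambda)$ operations. Choose its failure parameter to be $\delta_1$ divided by twice the number of phases. Then $\lambda_0=O(\lambda)$, and each probe costs $O(\lambda)$ bits per worker. Lemmas 1 and 2 give the stated cost and success probability. Each step uses one gradient per worker. ∎

### E.2 The outer iteration

We have $W_k=\kappa k(k+1)/(4L)$. The first term of $F_k$ is convex, with smoothness constant $La_k^2/W_k\le\kappa$. Its gradient is $a_k$ times the gradient of $f$ at a public point of $\mathcal K$. So Lemma 5 applies with $G_h=a_kG$ and $\delta_1=\delta/Q$. With probability at least $1-\delta$, all $Q$ calls succeed.

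Let $\bar v_k$ be the exact minimizer of $F_k$. First-order optimality gives
$$F_k(v)\ge F_k(\bar v_k)+D(v,\bar v_k)\qquad\text{for all }v\in\mathcal K.$$
Taking $v=v_k$ and using (3), we get $\|v_k-\bar v_k\|_1\le2\sqrt\zeta$. Taking $v=x^*$ and using $F_k(\bar v_k)\ge F_k(v_k)-\zeta\ge W_kf(x_k)-\zeta$, we get
$$F_k(x^*)\ge W_kf(x_k)+D(x^*,v_k)-\zeta-2d\sqrt\zeta .$$
On the other hand, convexity of $f$ gives
$$F_k(x^*)\le W_{k-1}f(x_{k-1})+a_kf(x^*)+D(x^*,v_{k-1}).$$
Combine these two inequalities and sum over $k$:
$$W_Q\big(f(x_Q)-f(x^*)\big)\le D(x^*,v_0)+3dQ\sqrt\zeta\le2\ln(d+1)+2 .$$
By the choice of $Q$, the error is at most $\epsilon$.

Since $\kappa\le L/\epsilon$, we have $Q=\tilde O(\sqrt{L/(\kappa\epsilon)})$. Multiplying by the costs in Lemma 5 gives the stated bounds. For $\kappa=\min\{d/r,L/\epsilon\}$ we have $d+r\kappa\le2d$ and $d\sqrt{L/(\kappa\epsilon)}=\max\{d,\sqrt{drL/\epsilon}\}$, which gives the final formula. ∎

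## Appendix F. Proof of Theorem 3

Rescale so that $G=1$, and suppose the protocol sends at most $B$ bits. We may make all coins and messages public. The output is then a function of the coins and the transcript $\Pi$.

**Case $M\ge1024\ln d$.** Let $\beta=\max\{8\epsilon,16\sqrt{\ln d/M}\}\le1/2$, and take $f_m(x)=-\langle X_m,x\rangle$ with $X_m\in\{\pm1\}^d$. Under $P_0$, all entries $X_{m,i}$ are independent and uniform. Under $P_j$ they are still independent, but the entries of column $j$ have mean $\beta$.

By Hoeffding's inequality, with $P_j$-probability at least $1-2/d$, all column averages are within $\beta/8$ of their means. Column $j$ then exceeds every other column by at least $3\beta/4\ge6\epsilon$, so every $\epsilon$-minimizer has $x_j\ge5/6$.

For $d\ge20$, the event that the output has $x_j>1/2$ therefore has $P_j$-probability at least $0.8$. These events are disjoint, so their $P_0$-probabilities average at most $1/d$. Let $\mathrm{KL}_j$ be the divergence $\mathrm{KL}(P_0\|P_j)$ between the laws of the coins and the transcript. Pinsker's and Jensen's inequalities give
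$$\sum_j\mathrm{KL}_j\ge2d\,(3/4)^2\ge d. \tag{5}$$

Now fix the coins. The inputs producing a given transcript form a product set across the workers. Under $P_0$, the rows $X_m$ are thus independent given $\Pi$. With $\mu_{m,j}=\mathbb E_0[X_{m,j}\mid\Pi]$, the likelihood ratio of the transcript is
$$\frac{P_j(\Pi)}{P_0(\Pi)}=\mathbb E_0\Big[\prod_m(1+\beta X_{m,j})\,\Big|\,\Pi\Big]=\prod_m(1+\beta\mu_{m,j}).$$

We have $\mathbb E_0\mu_{m,j}=0$, and $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$. Pinsker's inequality also gives $\mathbb E_0\mu_{m,j}^2\le2I(X_{m,j};\Pi)$, where information is measured in nats under $P_0$. For these coins, the sum of the divergences is therefore at most
$$
\beta^2\sum_{m,j}\mathbb E_0\mu_{m,j}^2\le2\beta^2\sum_{m,j}I(X_{m,j};\Pi)\le2\beta^2I(X;\Pi)\le2\beta^2(B+1).
$$
The middle inequality uses independence of the entries. Averaging over the coins and comparing with (5) gives $B+1\ge d/(2\beta^2)$, as required.

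**Case $2\le M<1024\ln d$.** Here it suffices to prove $B=\Omega(d)$. We reduce from two-party set disjointness on $[d]$, whose bounded-error randomized communication complexity is $\Omega(d)$ (Kalyanasundaram and Schnitger, 1992).

Each party simulates $\lfloor M/2\rfloor$ workers, whose objective is $-\sum_{i\in S}x_i$ for that party's set $S$. A remaining worker, if any, has objective zero. Let $q=\lfloor M/2\rfloor/M\ge1/3$. The minimum of $f$ is $-2q$ if the sets intersect, and at least $-q$ otherwise.

After running the protocol, the parties evaluate $f$ at its output to accuracy $1/16$ with $O(1)$ further bits. Since $\epsilon\le1/16$, this decides disjointness with probability at least $0.9$. Hence $B=\Omega(d)$. ∎
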